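# Complementary-label learning with an unknown annotator: an identifiability threshold and convergence analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple complementary-label learning (MCLL), an annotator crosses out some of the $n$ classes and the true class is not recorded. The usual consistency theorems require an annotator who is known, or unbiased, or least likely to cross out the Bayes label. We show that these requirements can be dropped for almost every annotator in a very large model. The annotator may be unknown and may depend on both the instance and the true class, and the decisions on different labels may interact up to order $h$. If $h\le n/2-2\sqrt{n\log 4n}$, then for almost every such annotator the complementary labels determine the whole true-label posterior. For large $n$ this fails once $h\ge n/2-\frac12\sqrt{n\log n}$. For independent decisions it holds exactly when $n\ge5$. We also bound the codimension of the exceptional annotators. This gives a comparison theorem under which kernel ridge regression (KRR) converges at its ordinary-label rate in the sample size.

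MR Subject Classification: 68T05, 68Q32, 62H30, 62R01.

Keywords: multiple complementary-label learning, instance-dependent annotation, identifiability, log-linear models, comparison theorem.

## §1 Introduction

Ruling out a class is often much easier than naming the right one. Complementary-label learning, proposed by Ishida et al. (2017) [11], trains a classifier from such exclusions alone. Its basic question is whether the exclusions contain what ordinary labels would have revealed, and how much must be known about the annotator in order to extract it.

We use the notation of Nie, Wang and Xie (2024) [15]. Inputs lie in $X\subset\mathbb R^d$, and the latent label $y$ lies in $\{e_1,\dots,e_n\}$. The learner sees $x$ together with a vector $\tilde y\in\tilde Y=\{0,1\}^n$, whose zeros mark the classes that were crossed out. Put $f_\rho(x)=\mathbb E(y|x)$ and $\tilde f_\rho(x)=\mathbb E(\tilde y|x)$.

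Much of the theory has developed by weakening the assumptions on the annotator. Uniform exclusions were treated in [11] and, for sets of labels, by Feng et al. (2020) [8]. Yu et al. (2018) [22] allowed a biased transition matrix, which must be supplied or estimated from additional information. Wang et al. (2024) [20] assumed that each wrong label is selected completely at random. The recent work of Mai et al. (2026) [13] on many classes also takes an instance-independent transition as its working model. For partial labels, Cour et al. (2011) [6] bounded the ambiguity of the annotator, and Xu et al. (2021) [21] proposed methods for instance-dependent candidate sets.

Nie, Wang and Xie [15] admitted unknown, instance-dependent annotators. They assumed that $\tilde f_\rho$ and $f_\rho$ have the same largest coordinate and comparable gaps, and deduced a comparison theorem and a rate for KRR. They suggested that complementary labels are sufficiently informative in most cases. Their assumptions, however, place the Bayes label in the first moments of $\tilde y$ from the outset. An annotator who tends to confuse one class with another can violate them, and the method then converges to the wrong classifier.

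Without such an assumption, we have a latent class problem at each $x$. Allman et al. (2009) [1] identified latent class models by splitting the observations into three conditionally independent groups. This approach is also used for repeated noisy labels, as in Liu et al. (2023) [12] and Hanada and Futami (2026) [10]. It does not apply when all the decisions interact. For mixtures of interaction models, Montúfar and Morton (2017) [14] computed dimensions by packing Hamming balls. With $n$ classes and $n$ binary decisions, such packings stop at order about $n/4$.

In this paper we find how much interaction can be allowed. The largest order at which complementary labels generically determine $f_\rho$ is
$$\frac n2-\Theta\big(\sqrt{n\log n}\big).$$
The upper bound is a parameter count (Theorem 3). The lower bound (Theorem 1) uses interpolation sets built from finite fields in place of Hamming balls. For independent decisions, five classes are necessary and sufficient (Theorems 2 and 3). We then prove a comparison theorem and a convergence rate that assume no order relation between $\tilde f_\rho$ and $f_\rho$ (Theorems 4 and 5). No ordinary labels, anchor points, class priors or repeated annotations are used.

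## §2 Bayes classification consistency

Let $\rho_X$ be the law of $x$, and write $v^{(k)}$ for the $k$-th entry of a vector $v$. The splitter $S$ sends a score vector to the class of its largest entry. The Bayes classifier is $f_c=S(f_\rho)$, and $R$ denotes the misclassification error. Logarithms are natural.

For a subcube $F$ of a Boolean cube, let $\mathcal P_t(F)$ be the real multilinear polynomials of degree at most $t$ in its free coordinates. For the whole cube we write $\mathcal P_t$. A set is a *uniqueness set* for a space of functions if only the zero function in that space vanishes on it. Put $F_j=\{v\in\tilde Y:v^{(j)}=1\}$.

**Assumption 1.** *The entries of $f_\rho(x)$ are positive. For a given integer $h\ge1$ there are unknown $\theta_j(x,\cdot)\in\mathcal P_h(F_j)$, measurable in $x$, such that*
$$\Pr\{\tilde y=v\mid x,\ y=e_j\}\ \propto\ I_{F_j}(v)\exp\theta_j(x,v). \tag{1}$$

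For $h=1$, the wrong labels are crossed out independently, with arbitrary probabilities in $(0,1)$ that depend on $x$ and on the true class. For $h=2$, every pair of decisions may interact. For $h=n-1$, every law with support $F_j$ is allowed. Annotators who may cross out the true label are discussed in §5.

**Example 1.** *Let $n\ge3$, $f_\rho^{(1)}(x)=0.6$ and $f_\rho^{(2)}(x)=0.3$. The annotator decides independently. Label 2 is kept with probability $0.9$ when the true class is 1, and in all other cases a wrong label is kept with probability $0.1$. Then $\tilde f_\rho^{(1)}(x)=0.64$ and $\tilde f_\rho^{(2)}(x)=0.85$. Thus $S(\tilde f_\rho)$ has excess error $0.3$ at $x$, and the same is true for all nearby annotators.*

We first work at a single input, in slightly greater generality. Let $N\ge2$, and let each of $F_1,\dots,F_\nu$ be either $\{0,1\}^N$ or one of its facets. Define
$$\Theta=\prod_{j=1}^\nu\mathcal P_h(F_j),\qquad \mathcal M=\big\{\pi=(I_{F_j}e^{\theta_j})_{j=1}^\nu:\theta\in\Theta\big\},\qquad D=\dim\Theta,$$
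$$\Sigma\pi=\sum_j\pi_j,\qquad p(\pi)=\Big(\sum_v\pi_j(v)\Big)_{j=1}^\nu,\qquad T(\pi)=\sum_j\pi_j\mathcal P_h .$$
The *MCLL case* is $N=\nu=n$ with the facets in (1). There the joint law of $(y,\tilde y)$ given $x$ is a point $\pi\in\mathcal M$ of total mass one. The observable law is $\Sigma\pi$, and the posterior is $p(\pi)$.

The space $T(\pi)$ is the image of the differential of $\Sigma$ on $\mathcal M$. This differential is injective exactly when the sum defining $T(\pi)$ is direct. We will also use the following property of the closure $\overline{\mathcal M}$.

(C) If $\pi'\in\overline{\mathcal M}$ and each $\pi'_j$ is positive on a uniqueness set for $\mathcal P_h(F_j)$, then $\pi'\in\mathcal M$.

Indeed, the exponents of an approximating sequence converge on those sets, and hence converge in $\Theta$.

The manifold $\mathcal M$ is the image of a positive orthant under a monomial map, so it is semialgebraic. A statement holds *generically* if it fails only inside a semialgebraic subset of smaller dimension. Such a subset is nowhere dense and has measure zero. We use these standard facts from [2]:

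- Semialgebraic maps do not increase dimension, and $\dim(\overline A\setminus A)<\dim A$.
- A semialgebraic set is a finite union of analytic manifolds, on each of which a given semialgebraic map is analytic and has constant rank.
- A semialgebraic relation has a semialgebraic selection.

**Definition 1.** *In the MCLL case, $\pi\in\mathcal M$ is regular if the sum $T(\pi)$ is direct and $\pi$ is the only $\pi'\in\overline{\mathcal M}$ with $\Sigma\pi'=\Sigma\pi$.*

At a regular point the observable law determines the posterior, the Bayes label and the annotator. Our first lemma is a real version of the tangency criterion of Chiantini and Ciliberto (2002) [4], in the second-order form of Chiantini et al. (2014) [5].

**Lemma 1.** *Suppose that the following hold generically on $\mathcal M$.*

*(a) The sum $T(\pi)$ is direct.*

*(b) For each $j$, if $f\in\mathcal P_h$ and $\pi_jf\mathcal P_h\subset T(\pi)$, then $f$ is constant on $F_j$.*

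*Then for generic $\pi$, every $\pi'\in\overline{\mathcal M}$ with $\Sigma\pi'=\Sigma\pi$ belongs to $\mathcal M$ and is a rearrangement of $(\pi_1,\dots,\pi_\nu)$.*

*Proof.* Let $G\subset\mathcal M$ be a dense open semialgebraic set on which (a) and (b) hold. The set $\Sigma(\overline{\mathcal M}\setminus G)$ has dimension less than $D$, and $\Sigma$ is an immersion on $G$. Hence, for generic $\pi$, every $\pi'$ with the same sum lies in $G$.

Suppose the conclusion fails. By selection, there are a nonempty open $O\subset G$ and an analytic map $\pi\mapsto\pi'\in G$ on $O$ such that $\Sigma\pi'=\Sigma\pi$ and $\pi'$ is never a rearrangement of $\pi$. Differentiation gives $T(\pi)\subset T(\pi')$. Both spaces have dimension $D$, so they are equal.

Replace $\pi$ by $(s_1\pi_1,\dots,s_\nu\pi_\nu)$ with $s$ near $\vec1$. This leaves $T(\pi)$ unchanged, so $\pi'_j(s)g\in T(\pi)$ for all $g\in\mathcal P_h$. At $s=\vec1$ write $\partial\pi'_j/\partial s_i=\pi'_jf_{ij}$ with $f_{ij}\in\mathcal P_h$. Then $\pi'_jf_{ij}\mathcal P_h\subset T(\pi')$, so by (b), $f_{ij}$ equals a constant $c_{ij}$ on $F_j$. Differentiating $\sum_is_i\pi_i=\sum_j\pi'_j(s)$ yields
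$$\pi_i=\sum_jc_{ij}\pi'_j .$$
The $\pi_i$ are linearly independent. Hence $(c_{ij})$ is invertible and $\pi'_j=\sum_ib_{ji}\pi_i$, with coefficients analytic on $O$.

Let $f(v)=\sum_kv^{(k)}$. Differentiate the last identity in the direction that moves $\pi_i$ by $\pi_if$ and fixes the other components. We obtain
$$\sum_l\pi'_l\,(b_{ji}c_{il}f+a_l)\in\pi'_j\mathcal P_h$$
for some constants $a_l$. Since $f$ is nonconstant on every $F_l$, property (a) at $\pi'$ gives $b_{ji}c_{il}=0$ for $l\ne j$. For each $i$ choose $j$ with $b_{ji}\neq0$. Then $\pi_i=c_{ij}\pi'_j$. By linear independence, $i\mapsto j$ is a bijection, and $\Sigma\pi=\Sigma\pi'$ forces these multipliers to be 1. Thus $\pi'$ is a rearrangement of $\pi$, a contradiction. □

The main task is to verify (a) and (b) for $h$ close to $N/2$. We need $n$ disjoint uniqueness sets that can be separated from one another by polynomials of degree $h$.

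**Definition 2.** *A function $\gamma$ from a Boolean cube to the nonnegative integers is a grading if $\{\gamma\le t\}$ is a uniqueness set for $\mathcal P_t$ for every integer $t\ge0$.*

The next lemma is the principle behind the sparse grids of Smolyak (1963) [17].

**Lemma 2.** *If $\gamma'$ and $\gamma''$ are gradings of two cubes, then $\gamma'(u)+\gamma''(w)$ is a grading of their product.*

*Proof.* Suppose a nonzero $f\in\mathcal P_t$ vanishes on $\{\gamma'+\gamma''\le t\}$. Among the $u$ with $f(u,\cdot)\not\equiv0$, choose $u_0$ minimizing $\gamma'$, and put $s=\gamma'(u_0)$. Write
$$f(u,w)=\sum_Bf_B(u)\prod_{k\in B}w^{(k)},\qquad \deg f_B\le t-|B|.$$
Every $f_B$ vanishes on $\{\gamma'<s\}$, so $f_B=0$ whenever $t-|B|<s$. Thus $f(u_0,\cdot)$ is nonzero and has degree at most $t-s$. It also vanishes on $\{\gamma''\le t-s\}$, which is impossible. □

In particular, the Hamming distance from a vertex is a grading, since it is a sum of gradings of single coordinates. Better separated gradings come from the cyclic structure of Reed–Muller codes. The first step in the proof below is the argument that Carlet and Feng (2008) [3] used for algebraic immunity.

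**Lemma 3.** *Let $b\ge1$ and $L=\lceil\sqrt{2b\log4n}\,\rceil$. There are $n$ gradings of $\{0,1\}^b$ such that $\gamma_i+\gamma_j\ge b-L$ everywhere for all $i\ne j$.*

*Proof.* We may assume $L<b$. Put $k_t=\sum_{i\le t}\binom bi$, and identify the cube $\mathbb F_2$-linearly with $\mathbb F_{2^b}$.

We first show that if $t<b$, $a\neq0$ and $\omega$ is primitive, then
$$\{a\omega^i:0\le i<k_t\}\ \text{ is a uniqueness set for }\mathcal P_t. \tag{2}$$
Otherwise some element of $\mathcal P_t$ with coprime integer coefficients vanishes there. Its reduction modulo 2 is a nonzero Boolean polynomial of degree at most $t$. Each binary coordinate of $z\in\mathbb F_{2^b}$ is a linear combination of the powers $z^{2^l}$. So for $z\ne0$ the reduced polynomial equals $\sum_ec_ez^e$, where $e$ runs over the $k_t$ integers in $[0,2^b-1)$ with at most $t$ binary ones. The nodes $\omega^e$ are distinct, so a Vandermonde determinant shows that all $c_e$ are zero. The reduced polynomial therefore vanishes at every $z\neq0$. But a nonzero Boolean polynomial of degree less than $b$ is nonzero at two or more points. This proves (2).

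Let $q$ be the power of two with $n\le q<2n$. Call $t\ge0$ *low* if $t<(b-L)/2$, and let $t_0$ be the largest low integer. Hoeffding's inequality gives $k_{t_0}\le2^be^{-L^2/(2b)}\le2^b/(4n)$. Since $t_0+L\ge(b-1)/2$, we also have $k_{t_0+L}\ge2^{b-1}$. The sequence $k_t$ is log-concave, being the partial sums of a log-concave sequence. Hence $k_t/k_{t+L}$ is nondecreasing, and
$$qk_t<k_{t+L}\le 2^b\qquad\text{for all low }t. \tag{3}$$

Fix a primitive $\omega$. For $0\le j<n$ define
$$U_j^t=\begin{cases}\{\omega^{j+qi}:0\le i<k_t\},&t\text{ low},\\ \{\omega^e:2^b-1-k_t\le e<2^b-1\},&(b-L)/2\le t<b,\\ \mathbb F_{2^b},&t=b.\end{cases}$$
As $\omega^q$ is also primitive, each $U_j^t$ is a uniqueness set for $\mathcal P_t$ by (2). Therefore $\gamma_j(z)=\min\{t:z\in U_j^t\}$ is a grading.

It remains to show that $U_i^s\cap U_j^t=\emptyset$ when $i\ne j$, $s\le t$ and $s+t<b-L$. Here $s$ is low. If $t$ is also low, the exponents lie in $[0,2^b-1)$ by (3) and have different residues modulo $q$. If $t$ is not low, then
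$$k_t\le k_{b-1-s-L}=2^b-k_{s+L}\le2^b-1-qk_s .$$
So the exponents in $U_j^t$ are at least $qk_s$, while those in $U_i^s$ are less than $qk_s$. □

We now let the gradings serve as the exponents of a degenerating mixture. This is the tropical method of Draisma (2008) [7], which is also used in [14].

**Proposition 1.** *Let $N\le n$, $\nu\le n$ and $2\le 2h\le N-4\sqrt{N\log4n}$. Then (a), (b) and the conclusion of Lemma 1 hold generically on $\mathcal M$.*

*Proof.* Put $\Delta=\sqrt{N\log4n}$. The hypothesis gives $n\ge N>16\log4n$. This forces $\log4n>5$, and hence $\Delta>20$. We construct gradings $\gamma_1,\dots,\gamma_n$ of $\{0,1\}^N$ such that
$$\gamma_j\in\mathcal P_h,\qquad \gamma_i+\gamma_j>2h+4\quad(i\ne j). \tag{4}$$

Suppose $h\ge N/6$. Split the coordinates into six nonempty blocks of size at most $h$. Apply Lemma 3 in each block and add the results, using Lemma 2. Any function of a single block belongs to $\mathcal P_h$. By the Cauchy–Schwarz inequality,
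$$\gamma_i+\gamma_j\ge N-6-\sqrt{12}\,\Delta>N-4\Delta+4\ge2h+4 .$$

Suppose $h<N/6$. Then $2h\le\frac34\cdot\frac N3+\frac14(N-4\Delta)=N/2-\Delta$, so $2h+4\le N/2-0.8\Delta$. By Hoeffding's inequality, a Hamming ball of radius $2h+4$ has fewer than $2^N/n$ vertices. We can thus choose greedily $n$ vertices at mutual distances greater than $2h+4$. The distances from these vertices satisfy (4).

For $\varepsilon>0$ consider the linear map
$$\mathcal P_{h+2}^{\,\nu}\ni(f_j)\longmapsto\sum_{j\le\nu}\varepsilon^{\gamma_j-\min_{i\le\nu}\gamma_i}f_j .$$
It has a limit as $\varepsilon\to0$. By (4), the limiting image of $(f_j)$ agrees with $f_j$ on the uniqueness set $\{\gamma_j\le h+2\}$. So the limit is injective, and the map is injective for small $\varepsilon$.

Take $\pi_j=I_{F_j}\varepsilon^{\gamma_j}$ for such an $\varepsilon$. This is a point of $\mathcal M$. Since $I_{F_j}\mathcal P_{h+1}\subset\mathcal P_{h+2}$,
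$$\text{the sum }\ \sum_j\pi_j\mathcal P_{h+1}\ \text{ is direct.} \tag{5}$$
Property (5) is certified by a nonzero minor, so it holds generically. It implies (a).

For (b), let $f$ have degree $e\in[1,h]$ on $F_j$, and choose one of its monomials of degree $e$. Let $g$ be a product of $h+1-e$ other free coordinates of $F_j$. Then $g\in\mathcal P_h$, and $fg$ has degree exactly $h+1$ on $F_j$. By (5), $\pi_jfg\notin T(\pi)$. □

We return to the MCLL case. As $x$ varies, the joint law moves through $\mathcal M$ and could cross an exceptional hypersurface. The main theorem shows that the exceptional set is much thinner than that.

**Theorem 1.** *Let $h\ge1$ and $c\ge0$ be integers with*
$$2h+3c\le n-4\sqrt{n\log4n}. \tag{6}$$
*Then the set $E$ of irregular points has codimension greater than $c$ in $\mathcal M$. In particular, a generic point is regular.*

*Proof.* The set $E$ is semialgebraic. Suppose it contains a manifold $W$ of codimension at most $c$. We work in the linear coordinates $\theta\in\Theta$. Let $\Lambda$ be the tangent space of $W$ at a point $\theta^0$.

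For a subcube $C\subset\tilde Y$, let $\Theta_C$ be the product of the spaces $\mathcal P_h(F_j\cap C)$ over those $j$ with $F_j\cap C\neq\emptyset$. Call $C$ *admissible* if it fixes at most $c$ coordinates and the restriction $\Lambda\to\Theta_C$ is onto. Call a vertex $u$ *good* if $\Lambda\to\Theta_{\{u\}}$ is onto.

*Step 1: every good vertex lies in an admissible subcube.* Let $u$ be good. Expand $\theta_j$ in the monomials $\prod_{k\in A}(v^{(k)}-u^{(k)})$ with $j\notin A$ and $|A|\le h$, and label the coefficients by $(j,A)$. Fixing $v^{(k)}=u^{(k)}$ discards the coefficients with $k\in A$. If $u^{(k)}=0$, it also discards all coefficients of $\theta_k$.

The coefficients $(j,\emptyset)$ with $u^{(j)}=1$ are linearly independent on $\Lambda$. Extend them to a maximal family of coefficients that is independent on $\Lambda$. At most $c$ coefficients are left out, and each of them can be discarded by fixing one coordinate. The resulting subcube is admissible.

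*Step 2: at most $2^c$ vertices are bad.* A bad vertex $u$ gives a nonzero functional $\theta\mapsto\sum_{j:u^{(j)}=1}\lambda_j\theta_j(u)$ that vanishes on $\Lambda$. Functionals coming from affinely independent vertices are linearly independent, as one sees by testing them on affine $\theta_j$. So the bad vertices lie in an affine subspace of dimension less than $c$, and such a subspace contains at most $2^c$ vertices.

A nonzero element of $\mathcal P_h(F_j)$ is nonzero at $2^{n-1-h}$ or more vertices, and $2^{n-1-h}>2^c$. Hence the good vertices of $F_j$ form a uniqueness set for $\mathcal P_h(F_j)$.

*Step 3: choice of a point of $W$.* On an admissible $C$, each nonempty $F_j\cap C$ is $C$ or a facet of $C$. By (6), Proposition 1 applies there. The restriction $W\to\Theta_C$ is a submersion near $\theta^0$. Therefore the following holds outside a nowhere dense subset of a neighbourhood of $\theta^0$ in $W$:

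(i) On every admissible subcube, the restriction of $\theta$ satisfies (a) and the conclusion of Lemma 1.

Write $[\theta_j]_A$ for the coefficient of $\prod_{k\in A}v^{(k)}$ in $\theta_j$. We may also require:

(ii) For $i\ne j$, the equality $[\theta_i]_A=[\theta_j]_A$ holds for at most $c$ sets $A$ of size $h$ avoiding $i$ and $j$.

Indeed, any $c+1$ of these differences are independent functionals on $\Theta$, so one of them is nonzero on $\Lambda$. Its zero set is nowhere dense in $W$ near $\theta^0$.

Fix $\theta\in W$ satisfying (i) and (ii), and let $\pi$ be the corresponding point of $\mathcal M$.

*Step 4: $\pi$ is regular.* Suppose $\sum_j\pi_jf_j=0$ with $f_j\in\mathcal P_h(F_j)$. By Step 1 and (i), each $f_j$ vanishes at the good vertices of $F_j$. So $f_j=0$, and $T(\pi)$ is direct.

Now let $\pi'\in\overline{\mathcal M}$ satisfy $\Sigma\pi'=\Sigma\pi$. By (i), each $\pi'_a$ is positive at the good vertices of $F_a$. By (C), $\pi'\in\mathcal M$; denote its exponents by $\theta'_a$. On each admissible subcube that meets $F_a$, the function $\pi'_a$ equals some $\pi_j$.

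Suppose this happens on $C$ with $j\ne a$. Since $2^{n-2}>2^c$, there is a good vertex $u$ with $u^{(a)}=1$ and $u^{(j)}=0$. Let $C'$ be an admissible subcube containing $u$. On $C'$ we have $\pi'_a=\pi_i$ for some $i$. Here $i\neq j$, because $\pi_j(u)=0<\pi'_a(u)$.

In a polynomial of degree at most $h$, the coefficient of a monomial of degree $h$ is unchanged when other variables are fixed. Consequently
$$[\theta_j]_A=[\theta'_a]_A=[\theta_i]_A$$
for every set $A$ of $h$ coordinates that are free in both $C$ and $C'$ and differ from $a,i,j$. By (6), the number of such sets is at least
$$\binom{n-2c-3}{h}\ge\binom{h+c}{h}\ge c+1 .$$
This contradicts (ii).

So $\pi'_a=\pi_a$ on every admissible subcube, and $\pi'=\pi$ by Steps 1 and 2. Thus $\pi$ is regular, which contradicts $W\subset E$. □

Condition (6) requires many classes. For independent decisions we can find the exact number.

**Theorem 2.** *If $h=1$ and $n\ge5$, a generic point of $\mathcal M$ is regular.*

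*Proof.* First let $n=5$. Encode a function $w$ on $\tilde Y$ as $\sum_vw(v)\prod_kt_k^{v^{(k)}}$, and compute modulo $t_1^2,\dots,t_5^2$. Then
$$\pi_j=a_ju_j,\qquad u_j=t_j\prod_{k\ne j}(1+b_{jk}t_k),\qquad a_j,b_{jk}>0. \tag{7}$$
For $k\neq j$, pointwise multiplication of $\pi_j$ by $v^{(k)}$ corresponds to multiplication by $b_{jk}t_k$. So $T=T(\pi)$ is spanned by the 25 elements $u_j$ and $t_ku_j$ with $k\ne j$.

Condition (a) says that these elements are independent. Condition (b) for $j=1$ says that no nonzero $\ell=\sum_{k\ge2}\ell_kt_k$ satisfies $\ell t_ku_1\in T$ for all $k$. Together they say that a matrix with entries polynomial in $(b_{jk})$ has full column rank. It therefore suffices to check them at one real $(b_{jk})$, in which zeros are allowed. Symmetry then gives (b) generically for every $j$. Take
$$u_1=t_1(1+t_2),\quad u_2=t_2(1+t_3)(1+t_5),\quad u_3=t_3(1+t_4),\quad u_4=t_4(1+t_5),\quad u_5=t_5(1+t_1).$$

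If a combination of the 25 elements has no terms of degree at most 2, then its coefficients make it a combination of the elements $w_{jk}=t_ku_j-t_ju_k$. Writing $t_{123}=t_1t_2t_3$ and so on, these are
$$\begin{aligned}
w_{12}&=-t_{123}-t_{125}-t_{1235},& w_{13}&=t_{123}-t_{134},& w_{14}&=t_{124}-t_{145},& w_{15}&=t_{125},\\
w_{23}&=t_{235}-t_{234},& w_{24}&=t_{234}+t_{2345},& w_{25}&=t_{235}-t_{125},\\
w_{34}&=-t_{345},& w_{35}&=t_{345}-t_{135},& w_{45}&=-t_{145}.
\end{aligned}$$
Their span has the basis
$$t_{124},\ t_{125},\ t_{135},\ t_{145},\ t_{234},\ t_{235},\ t_{345},\ t_{2345},\ t_{123}-t_{134},\ t_{123}+t_{1235}.$$
It has dimension 10, which proves (a).

If the element
$$\ell t_4u_1=\ell_2t_{124}+\ell_3(t_{134}+t_{1234})+\ell_5(t_{145}+t_{1245})$$
lies in this span, then $\ell_3=\ell_5=0$. In that case $\ell t_3u_1=\ell_2t_{123}+\ell_4(t_{134}+t_{1234})$, which lies in the span only if $\ell_4=\ell_2=0$. This proves (b). Lemma 1 now applies, and the rearrangement is trivial because the supports $F_j$ are distinct.

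For $n>5$, consider the subcubes on which all coordinates outside a set of five are zero. On each of them the model restricts to the model for $n=5$, and a generic point has generic restrictions. These subcubes contain the vertices $e_j$ and $e_j+e_k$ with $k\neq j$, which form a uniqueness set for $\mathcal P_1(F_j)$. Directness follows, and so does uniqueness, by (C). □

We next show that the ranges in Theorems 1 and 2 cannot be substantially enlarged, even if only the posterior is wanted. For $s\in(0,\infty)^n$, the *tilt* $\pi^s$ is obtained by multiplying every $\pi_j(v)$ by $s^v=\prod_ks_k^{v^{(k)}}$. Tilting preserves $\mathcal M$, equality of sums, the rank of $d\Sigma$, and regularity.

**Theorem 3.** *Suppose that*
$$n\sum_{i\le h}\binom{n-1}{i}\ge2^n. \tag{8}$$
*Then for generic $\pi\in\mathcal M$ there is $\pi'\in\mathcal M$ with $\Sigma\pi'=\Sigma\pi$ and $p(\pi')\ne p(\pi)$. On a nonempty open set of $\pi$, the Bayes labels can be made different as well. Condition (8) holds for $h=1$ and $2\le n\le4$. For all large $n$, it holds whenever $h\ge n/2-\frac12\sqrt{n\log n}$.*

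*Proof.* The left side of (8) is $D$. Every $\Sigma\pi$ vanishes at $\vec0$, so the maximal rank of $d\Sigma$ is at most $2^n-1<D$.

At a point $\pi$ of maximal rank, take a nonzero kernel vector $(\pi_jf_j)_j$. Then $(\pi_j^sf_j)_j$ is a kernel vector at $\pi^s$. The derivative of $p^{(j)}$ along it is $\sum_v\pi_j(v)f_j(v)s^v$. For some $j$ this is a nonzero polynomial in $s$. So at some point, and hence generically, the rank of $d(\Sigma,p)$ exceeds the maximal rank of $d\Sigma$. By the rank theorem, $p$ is nonconstant on the local fibre of $\Sigma$ through a generic point.

For the second claim, take $\pi\ne\pi'$ on one fibre within a chart given by the rank theorem. Translation in the chart maps a neighbourhood of $\pi$ to a neighbourhood of $\pi'$ and preserves $\Sigma$. It therefore suffices to find a common tilt after which $\pi$ and $\pi'$ have different, unique Bayes labels.

Let $u$ be a coordinatewise minimal vertex at which $\pi$ and $\pi'$ differ. Their sums agree, so $\pi_j(u)>\pi'_j(u)$ and $\pi_k(u)<\pi'_k(u)$ for some $j,k$. Put $s_j=\varepsilon\tau$ and $s_k=\varepsilon$. Put $s_l=\varepsilon^2$ on the rest of the support of $u$, and temporarily $s_l=0$ elsewhere. Let $p,p'$ be the class masses after this tilt. Then $p^{(j)}>p'^{(j)}$ and $p^{(k)}<p'^{(k)}$.

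Since $\pi_l(e_l)=\Sigma\pi(e_l)=\pi'_l(e_l)$, both $p$ and $p'$ equal
$$\varepsilon\tau\pi_j(e_j)\,e_j+\varepsilon\pi_k(e_k)\,e_k+O(\varepsilon^2).$$
For small $\varepsilon$, the intermediate value theorem gives a $\tau$ near $\pi_k(e_k)/\pi_j(e_j)$ with $p^{(j)}+p'^{(j)}=p^{(k)}+p'^{(k)}$. Now $p$ has its unique maximum at $j$, and $p'$ has its unique maximum at $k$. This persists when the zeros in $s$ are replaced by small positive numbers.

Finally, for $h=1$, condition (8) reads $n^2\ge2^n$. For $h\ge n/2-\frac12\sqrt{n\log n}$, Stirling's formula gives $\sum_{i\le h}\binom{n-1}{i}\ge2^nn^{-1/2-o(1)}$, which implies (8) for large $n$. □

## §3 Comparison Theorem

We now turn identifiability into a bound on the misclassification error. First we show that genericity is needed only for the annotator, so that the classification problem can be kept fixed. For a positive probability vector $p$, let $\mathcal M_p=\{\pi\in\mathcal M:p(\pi)=p\}$. This manifold has dimension $D-n$.

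**Lemma 4.** *If $E$ has codimension greater than $2c$ in $\mathcal M$, then $E\cap\mathcal M_p$ has codimension greater than $c$ in $\mathcal M_p$ for every positive probability vector $p$.*

*Proof.* Let $Q_{jk}(\pi)=\sum_v\pi_j(v)v^{(k)}/p^{(j)}$. The matrix $Q$ has unit diagonal. Its other entries are mean parameters of exponential families with positive definite covariance matrices. So $Q$ is a submersion from $\mathcal M_p$ to the matrices with unit diagonal.

Matrices of rank less than $n-c$ have codimension at least $(c+1)^2$. The same holds among matrices with unit diagonal, because scaling rows preserves rank. Hence any manifold $W\subset E\cap\mathcal M_p$ of codimension at most $c$ in $\mathcal M_p$ contains a point where $\operatorname{rank}Q\ge n-c$.

The derivative of $s\mapsto p(\pi^s)$ at $s=\vec1$ is $\operatorname{diag}(p)Q$, while $p(\pi)$ is constant on $W$. So the map $(\pi,s)\mapsto\pi^s$ from $W\times(0,\infty)^n$ into $E$ has rank at least $\dim W+n-c\ge D-2c$ at some point. This contradicts the hypothesis. □

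Let $\mathcal K$ be the compact set of points of $\overline{\mathcal M}$ with total mass one. For $\pi\in\mathcal K$, let $A(\pi)$ be the least constant such that
$$\|p(\pi')-p(\pi)\|_1\le A(\pi)\,\|\Sigma\pi'-\Sigma\pi\|_2\qquad\text{for all }\pi'\in\mathcal K, \tag{9}$$
with $A(\pi)=\infty$ if there is none.

**Lemma 5.** *The function $A$ is bounded in a neighbourhood of every regular point of $\mathcal K$.*

*Proof.* Otherwise there are a regular $\pi$ and points $\pi_{[l]}\ne\pi'_{[l]}$ of $\mathcal K$ with $\pi_{[l]}\to\pi$ and
$$\|\Sigma(\pi'_{[l]}-\pi_{[l]})\|_2=o\big(\|\pi'_{[l]}-\pi_{[l]}\|_2\big).$$
Every limit point of $\pi'_{[l]}$ has sum $\Sigma\pi$, so $\pi'_{[l]}\to\pi$. By (C), both sequences eventually lie in the embedded manifold $\mathcal M$. A subsequence of their normalized differences then converges to a unit tangent vector at $\pi$ that is annihilated by $\Sigma$. This contradicts the directness of $T(\pi)$. □

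The learner treats the whole pattern $\tilde y$ as an ordinary label. Let $\delta_v\in\mathbb R^{\tilde Y}$ be the indicator vector of $v$. For $g:X\to\mathbb R^{\tilde Y}$ put
$$\mathcal E(g)=\mathbb E\|g(x)-\delta_{\tilde y}\|_2^2,\qquad g_\rho(x)=\mathbb E(\delta_{\tilde y}|x).$$
Then $\mathcal E(g)-\mathcal E(g_\rho)=\int_X\|g-g_\rho\|_2^2\,d\rho_X$.

For $w\in\mathbb R^{\tilde Y}$, select semialgebraically a minimizer $\hat\pi(w)$ of $\|\Sigma\pi'-w\|_2$ over $\pi'\in\mathcal K$, and set $\Pi w=p(\hat\pi(w))$. The decoder $\Pi$ depends only on $n$ and $h$.

To give a meaning to "almost every annotator", we use translations, as in the prevalence arguments of Sauer et al. (1991) [16]. Normalize the exponents in (1) to lie in
$$\Theta_0=\{\theta\in\Theta:\theta_j(e_j)=0\text{ for all }j\},\qquad\dim\Theta_0=D-n.$$
For $\xi\in\Theta_0$, the *shifted annotator* has exponents $\theta(x,\cdot)+\xi$. The shift is the same for all $x$, can be arbitrarily small, is unknown to the learner, and does not change the law of $(x,y)$.

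**Theorem 4.** *(Comparison) Fix any law of $(x,y)$ and any annotator satisfying Assumption 1.*

*(i) Suppose that $2h\le n-4\sqrt{n\log4n}$, or that $h=1$ and $n\ge5$. For Lebesgue almost every $\xi$, the shifted annotator satisfies*
$$R(S(\Pi g))-R(f_c)\le2\alpha\sqrt{\mathcal E(g)-\mathcal E(g_\rho)}+\tau(\alpha) \tag{10}$$
*for all measurable $g$ and all $\alpha>0$. Here $\tau$ does not depend on $g$, and $\tau(\alpha)\to0$ as $\alpha\to\infty$.*

*(ii) Suppose that $X\subset\mathbb R^d$ is compact, that $f_\rho$ and $\theta$ are Lipschitz in $x$, and that $2h+6d\le n-4\sqrt{n\log4n}$. For almost every $\xi$ there is a finite $\alpha$ such that, for all measurable $g$,*
$$R(S(\Pi g))-R(f_c)\le2\alpha\sqrt{\mathcal E(g)-\mathcal E(g_\rho)}. \tag{11}$$

*Proof.* Let $\pi_\xi(x)$ be the joint conditional law under the shifted annotator, so that $g_\rho(x)=\Sigma\pi_\xi(x)$. By the choice of $\hat\pi$,
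$$\|\Sigma\hat\pi(g(x))-g_\rho(x)\|_2\le2\|g(x)-g_\rho(x)\|_2 .$$
Suppose $f_c(x)=e_j$ and $S(\Pi g(x))=e_k$. Wherever $A(\pi_\xi(x))\le\alpha$, inequality (9) bounds the conditional excess error by
$$f_\rho^{(j)}(x)-f_\rho^{(k)}(x)\le\|\Pi g(x)-f_\rho(x)\|_1\le2\alpha\|g(x)-g_\rho(x)\|_2 .$$
Elsewhere it is at most 1. Integration and the Cauchy–Schwarz inequality give (10) with
$$\tau(\alpha)=\rho_X\{x:A(\pi_\xi(x))>\alpha\}.$$

For (i), apply Theorem 1 or Theorem 2, and then Lemma 4 with $c=0$. For each $x$, the point $\pi_\xi(x)$ is regular for almost every $\xi$. By Fubini's theorem, for almost every $\xi$ it is regular for $\rho_X$-almost every $x$. Lemma 5 then gives $\tau(\alpha)\to0$.

For (ii), Theorem 1 with $c=2d$ and Lemma 4 give
$$\dim(E\cap\mathcal M_p)\le D-n-d-1$$
for every positive probability vector $p$. Use $(p,\theta)\in(0,\infty)^n\times\Theta_0$ as coordinates on $\mathcal M$. Stratify $E$ so that $p$ has constant rank on each stratum. By the rank theorem, $E$ is then a countable union of pieces
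$$\{(p,\varphi(p,w)):p\in U,\ w\in B\},$$
where $\varphi$ is Lipschitz, $B\subset\mathbb R^e$, and $e$ is the dimension of the fibres of $p$ on that piece. If $U$ meets $f_\rho(X)$, then $e\le D-n-d-1$.

If $\pi_\xi(x)$ lies in such a piece, then $\xi=\varphi(f_\rho(x),w)-\theta(x,\cdot)$ for some $w\in B$. These values of $\xi$ form a Lipschitz image of a subset of $\mathbb R^{d+e}$. Since $d+e<\dim\Theta_0$, they have measure zero.

So for almost every $\xi$, the compact set $\pi_\xi(X)$ consists of regular points. By Lemma 5, $A$ is bounded on it, and $\tau(\alpha)=0$ for large $\alpha$. □

Part (i) needs no smoothness and no restriction on $d$. Nearest-neighbour regression, with a suitably growing number of neighbours, is $L^2$-consistent for every distribution by Stone (1977) [18]. Composing it with $\Pi$ and $S$ gives a single learning rule that is Bayes consistent for every positive posterior and almost every annotator in (i).

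## §4 Error analysis

We apply Theorem 4 to KRR. Let $X$ be compact, and let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Given independent observations $(x_i,\tilde y_i)_{i=1}^m$, define
$$g_{\mathbf z}=\arg\min_{g\in\mathcal H_K^{\tilde Y}}\ \frac1m\sum_{i=1}^m\|g(x_i)-\delta_{\tilde y_i}\|_2^2+\lambda\sum_{v\in\tilde Y}\|g^{(v)}\|_K^2 .$$
Coordinates belonging to unobserved patterns are zero, so at most $m$ of them have to be computed. The classifier is $S(\Pi g_{\mathbf z})$.

Let $B_1$ be the unit ball of $\mathcal H_K$, and let $\mathcal N$ denote covering numbers. Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. We use capacity and regularity conditions of the same form as in [15].

**Assumption 2.** *For some $0<s<2$ and $c_s>0$, we have $\log\mathcal N(B_1,\eta,\|\cdot\|_\infty)\le c_s\eta^{-s}$ for all $\eta>0$.*

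**Assumption 3.** *For some $\frac12\le r\le1$, every coordinate of $g_\rho$ belongs to $L_K^r(L^2_{\rho_X})$.*

The regression estimate we need is a special case of Theorem 1 of Fischer and Steinwart (2020) [9].

**Lemma 6.** *Consider scalar regression with bounded outputs and a Mercer kernel. Suppose that $\mu_i=O(i^{-1/\beta})$ for some $0<\beta<1$, and that the regression function lies in $L_K^r(L^2_{\rho_X})$ with $\frac12\le r\le1$. Then KRR with $\lambda=m^{-1/(2r+\beta)}$ has squared $L^2_{\rho_X}$ error $O_p(m^{-2r/(2r+\beta)})$.*

**Theorem 5.** *Assume the conditions of Theorem 4(ii) and Assumption 2, and take $\lambda=m^{-2/(4r+s)}$. For almost every $\xi$, if the shifted annotator satisfies Assumption 3, then*
$$R(S(\Pi g_{\mathbf z}))-R(f_c)=O_p\big(m^{-\frac{2r}{4r+s}}\big). \tag{12}$$
*If only the conditions of Theorem 4(i) hold in place of those of Theorem 4(ii), the left side still tends to zero in probability.*

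*Proof.* The first $i$ eigenfunctions show that $B_1$ contains an $i$-dimensional $L^2_{\rho_X}$ ball of radius $\sqrt{\mu_i}$. Covering it at half this radius requires at least $2^i$ balls. Assumption 2 therefore gives $i\log2\le c_s(\sqrt{\mu_i}/2)^{-s}$, so $\mu_i=O(i^{-2/s})$.

The minimization that defines $g_{\mathbf z}$ separates over the finitely many $v\in\tilde Y$. Lemma 6 with $\beta=s/2$ gives
$$\mathcal E(g_{\mathbf z})-\mathcal E(g_\rho)=O_p\big(m^{-\frac{4r}{4r+s}}\big).$$
Now (11) gives (12). For the last claim, use (10), letting first $m$ and then $\alpha$ tend to infinity. □

For example, let $X=[0,1]^d$ and let $\mathcal H_K$ be the Sobolev space of integer order $\sigma>d/2+1$. Suppose that $f_\rho$ and the coefficients of $\theta$ belong to this space. It is closed under composition with smooth functions, so Assumption 3 holds with $r=\frac12$ for every shift. Assumption 2 holds with $s=d/\sigma$, and (12) becomes the classical rate $m^{-\sigma/(2\sigma+d)}$.

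## §5 Comparisons and discussions

The analyses in [8, 11, 20, 22] rewrite the classification risk by means of a prescribed, instance-independent generation mechanism. Nie, Wang and Xie [15] allow instance dependence and arbitrary interactions, but assume $S(\tilde f_\rho)=S(f_\rho)$ together with a gap condition. Theorem 4 assumes neither of these. It covers almost all annotators near Example 1 when $n\ge5$, and it recovers the posterior itself. Since it restricts the interaction order instead, neither set of hypotheses contains the other.

For $r\ge\frac12$ the rate in [15] is $m^{-1/(4(1+s))}$, which approaches $m^{-1/4}$ for very smooth kernels. The rate (12) approaches $m^{-1/2}$. It is the rate that Lemma 6 gives for the plug-in classifier trained on ordinary labels. The improved exponent comes from [9]. What is new is that this exponent survives an unknown, biased annotator. Note that our regularity condition concerns the whole law of $\tilde y$, and not only its mean.

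Proposition 1 is also a statement about mixtures of log-linear models in general. The method of [1] requires conditionally independent groups of variables. Disjoint Hamming balls, as used in [14], are limited by the Plotkin bound to $h\le(\frac14+o(1))n$ for $n$ components. The general nondefectivity bound of Taveira Blomenhofer and Casarotti (2023) [19] requires the dimension of one component to be below the square root of the ambient dimension. Here that would confine $h$ to about $0.11n$. Proposition 1 gives global uniqueness up to $h=(\frac12-o(1))n$, where the parameter count stops it.

The identification statement extends in two directions when $2h\le n-4\sqrt{n\log 4n}$.

- If the true label may be crossed out, take every $F_j$ to be the whole cube. Proposition 1 determines generic components up to their order. The order is then forced, provided each label is kept more often when it is true than when any other given label is true.
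- If some posterior probabilities are zero and the true label is never crossed out, the identity $\Sigma\pi(e_j)=\pi_j(e_j)$ shows which classes occur. Proposition 1 then applies to those classes.

We have proved the comparison theorem only under Assumption 1.

"Almost every" cannot be replaced by "every". In (7), suppose that $b_{1k}=b_{2k}$ for all $k\ge3$. Then $\Sigma\pi$ depends on $b_{12}$ and $b_{21}$ only through $a_1b_{12}+a_2b_{21}$, whereas the posterior depends on them separately. This family has codimension $n-2$, so for $h=1$ the codimension in Theorem 1 has the right order. The family contains the annotators who cross out all wrong labels independently at one common rate, and these satisfy the assumptions of [15]. The information that we use comes from the differences between the confusions of different classes.

Our bounds are quantitative in $m$ only. The constant $\alpha$ is obtained by compactness and may be very large, and computing $\Pi$ is a nonconvex problem. We also leave open whether (8) is the exact obstruction for every $h$, as it is for $h=1$.

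## §6 Conclusions

The dependence among crossed-out labels carries information that their individual frequencies do not. For almost every unknown, instance-dependent annotator, it determines the true-label posterior up to interaction order $n/2-\Theta(\sqrt{n\log n})$, and beyond this order it generically does not. For independent decisions, five classes are necessary and sufficient. When the model is Lipschitz in the input and there are enough classes relative to the input dimension, the exceptional annotators can be avoided at all inputs at once. A least-squares comparison theorem then holds, and KRR converges with its ordinary-label exponent.
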